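# ON DEEP HYPERPLANES IN ORTHOGONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*A hyperplane in $\mathbb R^d$, $d\ge2$, has global depth at least $\gamma$ if no other hyperplane is strictly closer to more than a proportion $1-\gamma$ of the data. It is proved that, whichever norm measures the distances, every distribution admits a hyperplane of global depth at least $(1-o(1))/(2d)$, uniformly as $d\to\infty$. The constant is asymptotically best possible over all norms: for the maximum norm, no more than $1/(2d)$ can be guaranteed. For the Euclidean norm, the best guarantee lies between $1/(2d+4\log_2(d+1)+9)$ and $1/(d+2)$. In particular, the centerpoint bound $1/(d+1)$ fails for global depth in orthogonal regression in every dimension $d\ge2$.*

## 1. Introduction and outline

A centerpoint theorem says that a model with $d$ parameters always has a fit of depth at least $1/(d+1)$. For multivariate location this is the theorem of Rado (1946). For linear regression it was conjectured by Rousseeuw and Hubert (1999), and proved by Mizera (2002) and by Amenta, Bern, Eppstein and Teng (2000).

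Mizera (2002) distinguished global, local and tangent depth, which coincide for smooth convex criterial functions. His Example 5, orthogonal regression, shows that in general they differ, but he did not consider the centerpoint problem for that model. Global depth is the smallest of the three, and the only one that compares a fit with all its competitors. We ask how much global depth can be guaranteed in orthogonal regression, and whether the answer depends on the norm in which distances are measured.

Wellmann and Müller (2010) compared depth notions for orthogonal regression and developed algorithms and tests. She, Tang and Liu (2021) extended the tangent version to subspaces, and observed that first-order depth does not separate the most informative subspaces from the least informative ones. We know of no worst-case bound for the maximal global depth in this literature.

In the language of voting, we are looking for a hyperplane that no large majority can overturn. Greenberg (1979) guarantees such an alternative when the feasible set is compact and convex and the preferences are convex. Related results, where the alternatives are points of a normed or metric space, are due to Durier (1989), Carrizosa (1996) and Louvet and Paindaveine (2026). The space of hyperplanes has no such convexity. A standard linearization, recalled in Proposition 2.1, still applies, but gives a bound of order only $d^{-2}$.

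We show that the right order is $d^{-1}$ for every norm. The best constant valid for all norms is asymptotically one half of the centerpoint constant.

The lower bound comes from minimizing a compound criterion jointly over the hyperplane and a scatter matrix. The determinant normalization of the matrix goes back to Lewis (1978), Tyler (1987) and Forster (2002); Dutta (2026) uses it to compute deep points in the location model. The role of a set of observations carrying half of an $L_1$ norm is familiar from breakdown theory; see Ellis and Morgenthaler (1992). These ideas control small displacements of a fit. The new ingredient is a strictly concave loss, whose concavity also controls distant competitors without any curvature of the norm. The upper bound comes from a Condorcet cycle built of $d+1$ clouds.

Section 2 gives the definitions and two bounds that follow from known methods. The main results, Theorems 3.1 and 3.2, are stated in Section 3, along with what they leave open. All proofs are in Section 4.

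## 2. Depth in orthogonal regression

**2.1. Preliminaries.** Throughout, $d\ge2$ and $n=d+1$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Distances in $\mathbb R^d$ are measured in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The letter $Z$ denotes a random point whose distribution is a Borel probability $P$ on $\mathbb R^d$.

The affine functions $u(z)=\beta^{\rm T}z-s$ form an $n$-dimensional space, on which $q(u)=\|\beta\|_*$ is a seminorm. If $q(u)>0$, then $H_u=\{z:u(z)=0\}$ is a hyperplane and
$$\operatorname{dist}(z,H_u)=|u(z)|/q(u).$$

**2.2. Global depth.** The global depth of a hyperplane $H$ is
$$d_G(H,P)=\inf_{H'}\mathbb P[\operatorname{dist}(Z,H)\le\operatorname{dist}(Z,H')],$$
where $H'$ runs over all hyperplanes. For an empirical distribution, this is the least proportion of observations whose removal allows some hyperplane to be strictly closer to all the remaining ones. It therefore agrees with definition (1) of Mizera (2002), and the Euclidean norm gives his Example 5.

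A deepest hyperplane always exists, by Lemma 4.1. The guaranteed depth for a given norm is
$$\gamma(\|\cdot\|)=\inf_P\max_H d_G(H,P).$$
Hyperplanes have $d$ parameters, so a centerpoint theorem would state that $\gamma(\|\cdot\|)\ge1/(d+1)$.

**2.3. What known methods give.** Squared distances to hyperplanes are affine functions of $(z,zz^{\rm T})$. The argument of intermediate preferences of Grandmont (1978) and Caplin and Nalebuff (1991), combined with Rado's theorem, then yields the following.

**Proposition 2.1.** *For every norm, $\gamma(\|\cdot\|)\ge 2/((d+1)(d+2))$.*

For the Euclidean norm, parametrize hyperplanes by $\vartheta=(s,\beta)\in\mathbb R\times\mathbb S^{d-1}$ and put $F_z(\vartheta)=\frac12(\beta^{\rm T}z-s)^2$. The tangent depth of $\vartheta$ is the infimum of $\mathbb P[\xi^{\rm T}\nabla F_Z(\vartheta)\ge0]$ over nonzero tangent vectors $\xi$ at $\vartheta$. The vector field method, as in Schofield (1984) and Section 5.6 of Mizera (2002), applies whenever the Euler characteristic is nonzero.

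**Proposition 2.2.** *If the norm is Euclidean and $d$ is odd, then every $P$ admits a hyperplane of tangent depth at least $1/(d+1)$.*

Since tangent depth can exceed global depth, this gives no lower bound for $\gamma$.

## 3. Existence of deep hyperplanes

**3.1. Lower bounds.** No moment, continuity or general position assumption is needed in the following theorem.

**Theorem 3.1.** *Let $P$ be any probability on $\mathbb R^d$.*

(i) *Let $\varepsilon\in(0,1)$ satisfy $(d+1)\varepsilon^3\ge16\log(2/\varepsilon)$. For every norm there is a hyperplane $H$ with*
$$d_G(H,P)\ge\frac{(1-\varepsilon)^2}{2(d+1)}.$$

(ii) *For the Euclidean norm and every $d\ge2$, there is a hyperplane $H$ with*
$$d_G(H,P)\ge\frac1{2d+4\log_2(d+1)+9}.$$

As in Section 4 of Mizera (2002), such bounds have consequences for robustness. Write $\gamma=\gamma(\|\cdot\|)$ and suppose that $\sup_A|P(A)-\tilde P(A)|\le\delta<\gamma$. Every deepest hyperplane for $\tilde P$ then has depth at least $\gamma-\delta$ with respect to $P$. By inequality (1) below, all these hyperplanes meet a fixed ball. Thus contamination of size $\delta$ cannot carry the deepest fit to infinity.

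**3.2. Upper bounds.** For $0<\eta\le1$, let $\|\cdot\|_{(\eta)}$ be the norm whose dual is $(1-\eta)|\beta|+\eta|\beta|_1$. It is the maximum norm when $\eta=1$, and it tends to the Euclidean norm as $\eta\to0$.

**Theorem 3.2.** *For every $d\ge2$:*

(i) *$\gamma(\|\cdot\|_{(\eta)})\le 1/(2d)$ for all $\eta\in(0,1]$;*

(ii) *$\gamma(|\cdot|)\le1/(d+2)$.*

*Both bounds remain valid if the infimum defining $\gamma$ is restricted to absolutely continuous distributions, or to empirical distributions of finite samples.*

Taking $\varepsilon=(16n^{-1}\log n)^{1/3}$ in Theorem 3.1(i), for large $d$, gives our main conclusion.

**Corollary 3.3.** *Let $\gamma_d$ be the infimum of $\gamma(\|\cdot\|)$ over all norms on $\mathbb R^d$. As $d\to\infty$,*
$$2d\le\frac1{\gamma_d}\le2d+O\big(d^{2/3}(\log d)^{1/3}\big).$$

By Theorem 3.2(ii) and Proposition 2.2, the difference between tangent and global depth persists at the deepest fits. In every odd dimension $d\ge3$, Euclidean orthogonal regression has a centerpoint theorem for the former and none for the latter.

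**3.3. What remains open.** For the Euclidean norm itself, we determine $\gamma$ only up to a factor of $2+o(1)$. Theorem 3.2(i) shows that an argument improving the leading constant in Theorem 3.1(ii) would have to fail under arbitrarily small perturbations of the norm. We also do not know whether Proposition 2.2 holds for even $d$, and we do not treat flats of codimension greater than one.

## 4. Mathematical details

**4.1. Approximation.** If $\operatorname{dist}(0,H)>2r$, then every point with $\|z\|\le r$ is strictly closer to any hyperplane through the origin than to $H$. Hence
$$d_G(H,P)\le\mathbb P[\|Z\|>r]\qquad\text{whenever }\operatorname{dist}(0,H)>2r.\tag{1}$$

**Lemma 4.1.** *If $P_\nu\to P$ weakly and $\liminf_\nu d_G(H_\nu,P_\nu)\ge\gamma>0$, then $d_G(H,P)\ge\gamma$ for some hyperplane $H$. In particular, $d_G(\cdot,P)$ attains its supremum.*

*Proof.* Write $H_\nu=H_{u_\nu}$ with $q(u_\nu)=1$. By tightness and (1), the sequence $u_\nu$ is bounded. We may thus assume that $u_\nu\to u$, where $q(u)=1$.

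Let $Z_\nu$ have distribution $P_\nu$, and let $q(w)=1$. Then $|u_\nu(Z_\nu)|-|w(Z_\nu)|$ converges in law to $|u(Z)|-|w(Z)|$. The portmanteau theorem gives $\mathbb P[|u(Z)|\le|w(Z)|]\ge\gamma$, as required.

For the last assertion take $P_\nu=P$; there is nothing to prove if the supremum is zero. $\square$

Call $P$ *regular* if it has a bounded density and compact support. Regular probabilities are weakly dense, so it suffices to prove Theorem 3.1 for them.

**4.2. A concave loss.** For $r\ge0$, let
$$f(r)=\int_0^1\frac{1-e^{-rt}}t\,dt,\qquad\psi(r)=r-f(r).$$
Then $f(0)=0$ and $f'(r)=\int_0^1e^{-rt}\,dt$. Consequently
$$1-rf'(r)=e^{-r},\qquad\frac1{1+r}\le f'(r)\le\min\{1,1/r\}.\tag{2}$$
The function $f$ is increasing and concave, while $\psi$ is nonnegative, increasing and convex. For $x\ge-r$, the gap between $f$ and its tangent at $r$ is
$$D(r,x)=f(r)+f'(r)x-f(r+x).$$

**Lemma 4.2.**

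(i) *If $r\ge0$ and $0<a\le1$, then $\log(1+r)\le f(r)\le ar+\log(1/a)$.*

(ii) *If $0\le r\le1$, then $\psi(r)\ge r^2/6$.*

(iii) *If $r\ge0$, $V>0$ and $-r\le x\le V$, then*
$$D(r,x)\ge e^{-r}x^2\,\frac{\psi(V)}{V^2}\qquad\text{and}\qquad D(r,x)\ge\psi\big(f'(r)|x|\big).$$

*Proof.* The lower bound in (i) follows from (2). For $r\le1$, we have $f(r)\le r\le ar+1-a\le ar+\log(1/a)$. For $r\ge1$, we have $f(r)\le1+\log r\le ar+\log(1/a)$.

Now put
$$\varphi(y)=e^{-y}-1+y=y^2\int_0^1(1-s)e^{-sy}\,ds.$$
The function $\varphi(y)/y^2$ is positive and decreasing on $\mathbb R$, so in particular $\varphi(y)\ge\varphi(|y|)$. By convexity, $\varphi(y)/y$ is increasing for $y>0$. Direct substitution gives
$$\psi(r)=\int_0^1\frac{\varphi(rt)}t\,dt,\qquad D(r,x)=\int_0^1e^{-rt}\,\frac{\varphi(xt)}t\,dt.$$

Part (ii) follows from the inequality $\varphi(y)\ge y^2/2-y^3/6\ge y^2/3$ on $[0,1]$.

The first inequality in (iii) follows from $e^{-rt}\ge e^{-r}$ and $\varphi(xt)\ge(x/V)^2\varphi(Vt)$. For the second, substitute $s=\int_0^te^{-r\tau}\,d\tau$. Since $s\le t$,
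$$D(r,x)\ge\int_0^1\frac{\varphi(|x|t)}t\,e^{-rt}\,dt\ge\int_0^{f'(r)}\frac{\varphi(|x|s)}s\,ds=\psi\big(f'(r)|x|\big).\qquad\square$$

The factor $e^{-r}$ appears both in (2) and in (iii). This is the reason for the choice of $f$.

**4.3. The compound criterion.** Let $P$ be regular. Identify affine functions with vectors in $\mathbb R^n$, so that $u(Z)=u^{\rm T}X$ with $X=(1,Z^{\rm T})^{\rm T}$. Fix $\theta\in(0,1/n)$ and put $m=1-n\theta$. For a positive definite $n\times n$ matrix $\Sigma$, let $h=(X^{\rm T}\Sigma X)^{1/2}$ and define
$$\Psi(u,\Sigma)=\mathbb E\Big[\log h+f\Big(\frac{|u^{\rm T}X|}h\Big)\Big]-\frac\theta2\log\det\Sigma.$$

**Lemma 4.3.** *The function $\Psi$ attains its minimum over the pairs $(u,\Sigma)$ with $q(u)=1$.*

*Proof.* Regularity implies that $\mathbb P[|y^{\rm T}X|\le t]=O(t)$, uniformly over unit vectors $y$. Indeed, if the slope of $y$ is small enough, then $|y^{\rm T}X|\ge1/2$ on the support. Otherwise the event confines $Z$ to a slab of width $O(t)$. Hence there is a constant $C$ with $\mathbb E\log|y^{\rm T}X|\ge\log|y|-C$ for all $y\ne0$.

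Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$, and let $M=\max\{|u|,\lambda_{\max}^{1/2}\}$. By Lemma 4.2(i), the expectation in $\Psi$ is at least $\mathbb E\log(h+|u^{\rm T}X|)$. Applying the preceding bound to $u$ and to a leading eigenvector of $\Sigma$, we see that this is at least $\log M-C$. Therefore
$$\Psi(u,\Sigma)\ge m\log M+\theta\log\big(M/\lambda_{\min}^{1/2}\big)-C.$$
The constraint $q(u)=1$ keeps $M$ away from zero. On a sublevel set, therefore, $M$ is bounded above and $\lambda_{\min}$ is bounded away from zero. Since $\Psi$ is continuous, the minimum is attained. $\square$

Fix a minimizer $(u,\Sigma)$. We shall show that $H_u$ is deep. Since $\Psi(ty,t^2\Sigma)=\Psi(y,\Sigma)+m\log t$ for $t>0$, minimality gives
$$\Psi(y,\Sigma)-\Psi(u,\Sigma)\ge m\log q(y)\qquad\text{whenever }q(y)>0.\tag{3}$$
For $v\in\mathbb R^n$, write
$$R=\frac{|u^{\rm T}X|}h,\qquad T=\operatorname{sgn}(u^{\rm T}X)\,\frac{v^{\rm T}X}h,\qquad V=(v^{\rm T}\Sigma^{-1}v)^{1/2}.$$
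Almost surely $R>0$, and $|T|\le V$ by the Cauchy–Schwarz inequality.

**Proposition 4.4.**

(i) *For every $v$, $\mathbb E[e^{-R}T^2]=\theta V^2$.*

(ii) *The linear functional $\Lambda(v)=m^{-1}\mathbb E[f'(R)T]$ satisfies $\Lambda(u)=1$ and $|\Lambda|\le q$.*

(iii) *If $q(v)=1$, then $\mathbb E[f'(R)|T|]\ge m$.*

*Proof.* The derivative of $\Psi(u,\Sigma+tvv^{\rm T})$ at $t=0$ is
$$\tfrac12\mathbb E[(1-Rf'(R))T^2]-\tfrac12\theta V^2.$$
It vanishes, and (2) gives (i).

By the Hahn–Banach theorem, there is a linear functional $\Lambda_0$ with $\Lambda_0(u)=1$ and $|\Lambda_0|\le q$. By (3), for small $t$ of either sign,
$$\mathbb Ef(|R+tT|)-\mathbb Ef(R)\ge m\log(1+t\Lambda_0(v)),$$
with equality at $t=0$. The left side is differentiable at $0$ by dominated convergence, since $R>0$ almost surely. The two derivatives must agree, so $\Lambda=\Lambda_0$. This proves (ii), and also shows that $\mathbb E[f'(R)R]=m$.

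Finally, if $q(v)=1$, then (3) and the concavity of $f$ give
$$0\le\mathbb E[f(|T|)-f(R)]\le\mathbb E[f'(R)(|T|-R)]=\mathbb E[f'(R)|T|]-m.\qquad\square$$

The next proposition controls how many residuals change sign between $u$ and $u+v$.

**Proposition 4.5.** *Suppose that $\Lambda(v)=0$ and $q(v)=1$, and let*
$$p=\mathbb P\big[u(Z)\,(u(Z)+v(Z))\le0\big].$$
*Then $q(u+v)\ge1$, and*
$$m\log q(u+v)+(\theta-2p)V\le\theta f(V),\tag{4}$$
$$\psi\big(\max\{m-pV,0\}\big)\le2pV.\tag{5}$$

*Proof.* We have $q(u+v)\ge\Lambda(u+v)=1$ and $V>0$. Let $A=\{T\le-R\}$, so that $\mathbb P(A)=p$. Since $\mathbb E[f'(R)T]=0$, inequality (3) with $y=u+v$ can be written as
$$m\log q(u+v)\le\mathbb E\big[f(|R+T|)-f(R)-f'(R)T\big].$$
On $A^c$, the integrand equals $-D(R,T)$. On $A$, we have $|R+T|\le|T|\le V$, so the integrand is at most $f(V)+V$. Hence
$$m\log q(u+v)+\mathbb E[D(R,T)\,1_{A^c}]\le p\,(V+f(V)).\tag{6}$$

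We bound the expectation in (6) from below in two ways.

By Proposition 4.4(i), $\mathbb E[e^{-R}T^21_{A^c}]\ge(\theta-p)V^2$. The first inequality of Lemma 4.2(iii) then gives
$$\mathbb E[D(R,T)\,1_{A^c}]\ge(\theta-p)(V-f(V)).$$
Substituting this in (6) yields (4).

By Proposition 4.4(iii), $\mathbb E[f'(R)|T|1_{A^c}]\ge m-pV$. The second inequality of Lemma 4.2(iii) and Jensen's inequality give
$$\mathbb E[D(R,T)\,1_{A^c}]\ge\mathbb E\,\psi\big(f'(R)|T|1_{A^c}\big)\ge\psi\big(\max\{m-pV,0\}\big).$$
Together with (6) and $f(V)\le V$, this yields (5). $\square$

**4.4. From sign changes to depth.**

**Lemma 4.6.** *Suppose that $p\ge\gamma$ for every $v$ satisfying the assumptions of Proposition 4.5. Then $d_G(H_u,P)\ge\gamma$.*

*Proof.* Let $q(w)=1$, and assume first that $H_w$ is not parallel to $H_u$. Changing the sign of $w$ if necessary, we have $\alpha=\Lambda(w)\in[0,1]$. The number $\rho=q(\alpha u-w)$ is positive, and $\rho\ge1-\alpha$ by the triangle inequality.

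The vector $v=(\alpha u-w)/\rho$ satisfies $\Lambda(v)=0$ and $q(v)=1$. On the event defining $p$,
$$u(Z)w(Z)\ge(\rho+\alpha)u(Z)^2\ge u(Z)^2.$$
Thus $\mathbb P[|u(Z)|\le|w(Z)|]\ge\gamma$.

This probability is upper semicontinuous in $w$. Since $d\ge2$, every hyperplane parallel to $H_u$ is a limit of nonparallel ones, so the bound holds for all $w$ with $q(w)=1$. $\square$

**Proof of Theorem 3.1.** By Lemma 4.1, we may assume that $P$ is regular. By Lemma 4.6, it remains to choose $\theta$ and to bound $p$ from below.

(i) Take $\theta=(1-\varepsilon)/n$, so that $m=\varepsilon$. Suppose that $p<(1-\varepsilon)\theta/2$. By (4) and Lemma 4.2(i) with $a=\varepsilon/2$,
$$\varepsilon V\le f(V)\le\tfrac12\varepsilon V+\log(2/\varepsilon).$$
Using the assumption on $\varepsilon$, we obtain
$$2pV\le\frac Vn\le\frac{2\log(2/\varepsilon)}{n\varepsilon}\le\frac{\varepsilon^2}8.$$
In particular, $m-pV\ge15\varepsilon/16$. Now (5) and Lemma 4.2(ii) give
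$$\frac16\Big(\frac{15\varepsilon}{16}\Big)^2\le\frac{\varepsilon^2}8,$$
which is false. Therefore $p\ge(1-\varepsilon)^2/(2n)$.

(ii) For the Euclidean norm, Proposition 4.4(ii) forces $\Lambda(v)$ to be the inner product of the slopes of $u$ and $v$. Hence $q(u+v)=\sqrt2$ in Proposition 4.5.

Take $\theta=1/(n+2\log_2n)$, so that $m\log\sqrt2=\theta\log n$. By (4) and Lemma 4.2(i) with $a=1/n$,
$$\theta\log n+(\theta-2p)V\le\theta V/n+\theta\log n.$$
It follows that $p\ge(1-1/n)\theta/2$. Since $n\ge3$,
$$\frac1p\le2n+4\log_2n+\frac{2n+4\log_2n}{n-1}\le2n+4\log_2n+7.\qquad\square$$

**4.5. A cycle of clouds.** We prove both parts of Theorem 3.2 with one construction. It has $n$ clouds, some of mass $1/N$ and the others of mass $2/N$. Every hyperplane can be improved by giving up, asymptotically, one cloud of the first kind or half of a cloud of the second kind.

Put $(k,\kappa)=(2,1)$ in case (i) and $(k,\kappa)=(d,2)$ in case (ii). Arrange the indices $0,1,\dots,d$ in a cycle. Call $0,\dots,k-1$ *light* and $k,\dots,d$ *heavy*. Let $N=k+2(n-k)$, which equals $2d$ in case (i) and $d+2$ in case (ii).

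In this subsection, the coordinates $u_0,\dots,u_d$ of an affine function refer to the basis
$$1-z_1-\dots-z_{k-1},\quad z_1,\quad\dots,\quad z_d.$$
The slope of $u$ is then
$$(u_1-u_0,\ \dots,\ u_{k-1}-u_0,\ u_k,\ \dots,\ u_d).\tag{7}$$
A vector $x\in\mathbb R^n$ with $S=x_0+\dots+x_{k-1}\neq0$ represents the point $z=(x_1,\dots,x_d)/S$, and $u(z)=u^{\rm T}x/S$. Comparing $|u(z)|$ with $|w(z)|$ is therefore the same as comparing $|u^{\rm T}x|$ with $|w^{\rm T}x|$.

For $l\ne i$, let $[l,i]\in\{1,\dots,d\}$ be the number of forward steps from $l$ to $i$ along the cycle. For $0<t<1$, define
$$a_{li}=\begin{cases}t^{5n+[l,i]}&\text{in case (ii), if $l$ is light and either $i=d$ or $i<l$},\\ t^{2n+[l,i]}&\text{otherwise.}\end{cases}$$
As $i$ moves forward from $l$, the coefficient $a_{li}$ is multiplied by $t$ at each step. In case (ii), a light row acquires an additional factor $t^{3n}$ on reaching the index $d$.

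Let $e_0,\dots,e_d$ be the coordinate vectors, and let $\xi_0,\dots,\xi_d$ be independent standard Cauchy variables. *Cloud $l$* is the distribution of the point represented by
$$X^l=e_l+\sum_{i\ne l}a_{li}\xi_ie_i.$$
Since $k\ge2$, the sum $S$ is almost surely nonzero. Each cloud is a projective image of a distribution with a density, and so is absolutely continuous. Let $P_t$ be the mixture giving mass $1/N$ to each light cloud and $2/N$ to each heavy one.

For $y\in\mathbb R^n$, put
$$\sigma_l(y)=\sum_{i\ne l}a_{li}|y_i|,\qquad M_l(y)=|y_l|+\sigma_l(y).$$
The variable $y^{\rm T}X^l$ is distributed as $y_l+\sigma_l(y)\xi$, with $\xi$ standard Cauchy. For $y\ne0$, the ratio $y^{\rm T}X^l/M_l(y)$ thus has the law of $\lambda+(1-|\lambda|)\xi$ for some $\lambda\in[-1,1]$. These laws form a weakly compact family, and none of them has an atom at zero. Consequently,
$$\frac{y^{\rm T}X^l}{M_l(y)}\ \text{ and its reciprocal are bounded in probability, uniformly in $t$ and $y\ne0$.}\tag{8}$$

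**Proposition 4.7.** *In both cases, $\limsup_{t\to0}\max_Hd_G(H,P_t)\le1/N$.*

*Proof.* Take a sequence $t\to0$ and hyperplanes $H_u$, $u=u(t)$, whose depths converge to the upper limit. Fix $\varepsilon\in(0,1)$. Asymptotic notation refers to this sequence, and constants may depend on the sequence and on $d$, $\eta$ and $\varepsilon$.

Rescale $u$ and pass to a subsequence so that $\max_l|u_l|=|u_i|=1$ for a fixed index $i$. We may also assume that, for each $l\ne i$, the ratio $|u_l|/\sigma_l(u)$ has a limit in $[0,\infty]$. Call $l$ *cut* if this limit is finite and *missed* otherwise. For heavy $l\ne i$,
$$t^{3n-1}\le\sigma_l(u)\le nt^{2n+1}.\tag{9}$$

Let $j$ be the first index after $i$ that is light or cut. There are at least two light indices, so $j\ne i$. Let $B$ be the set of indices strictly between $i$ and $j$; all of them are heavy and missed. Changing the sign of $u$ if necessary, assume that $u_j\ge0$. Put
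$$\Delta=\begin{cases}\varepsilon\sigma_j(u)&\text{if $j$ is heavy},\\ t^n&\text{if $j$ is light and }B\ne\varnothing,\\ 1&\text{if $j$ is light and }B=\varnothing.\end{cases}$$
Define $y\in\mathbb R^n$ as follows:

- $y_j=-2u_j-\Delta$ if $j$ is heavy, and $y_j=\pm\Delta$ if $j$ is light, the sign being chosen in Step 1;
- $y_l=-t^{2n}\Delta\operatorname{sgn}u_l$ for $l\in B$;
- $y_l=0$ for all other $l$.

A heavy $j$ is cut, so $|y_j|=O(\Delta)$ in all cases. By (9), $\varepsilon t^{3n-1}\le\Delta\le1$ for small $t$. If $l\in B$, then $\Delta\le t^n$, and hence
$$|y_l|\le t^{3n}=o(|u_l|).\tag{10}$$
In case (ii), the only heavy index is $d$. There $\Delta\ne1$ only if $i=d-1$ and either $j=d$, $B=\varnothing$, or $j=0$, $B=\{d\}$.

*Step 1: the competitor.* We claim that $q(u+y)\ge q(u)+c\Delta^\kappa$ for a constant $c>0$ and all small $t$.

In case (i), with a suitable choice of sign, adding $y_je_j$ increases the modulus of one coordinate of (7) by $\Delta$ and leaves the others unchanged. Hence $q$ increases by at least $\eta\Delta$. The coordinates in $B$ change $q$ by only $O(t^{2n}\Delta)$.

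In case (ii), adding $y_je_j$ increases $q^2$ by at least $\Delta^2$. For heavy $j$, this is immediate from (7). For light $j$, it holds for one of the two signs by the parallelogram law, since $q(e_j)\ge1$. If $B\ne\varnothing$, then $\Delta=t^n$, and the remaining coordinate changes $q$ by at most $t^{3n}=o(\Delta^2)$. Since $q(u)$ is bounded, the claim follows.

As $q(u+y)$ is also bounded, there is a constant $c'\in(0,1)$ such that
$$w=(1-g)(u+y),\qquad g=c'\Delta^\kappa,$$
satisfies $q(w)\ge q(u)$. Thus $H_w$ is strictly closer than $H_u$ to every point at which $|w|<|u|$. Call such points *improved*.

*Step 2: the clouds $l\notin B\cup\{j\}$.* Let $l'\in B\cup\{j\}$. If $l=i$, then $M_l(u)\ge1$. If $l\ne i$, then $M_l(u)\ge a_{li}$, and the forward path from $l$ meets $i$ before $l'$. Either way,
$$a_{ll'}\le tM_l(u).$$

In case (ii) with $\Delta\ne1$, we have $i=d-1$ and $l$ is light. The coefficient $a_{ll'}$ then carries the additional factor $t^{3n}$, whereas $a_{li}$, for $l\neq i$, does not. The bound improves to $a_{ll'}\le t^{3n+1}M_l(u)$, and $t^{3n+1}=o(\Delta)$.

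In all cases, therefore, $a_{ll'}=o(\Delta^{\kappa-1})M_l(u)$. Since $y_l=0$ and all coordinates of $y$ are $O(\Delta)$, it follows that $M_l(y)=o(gM_l(u))$. By (8), with probability tending to one,
$$|y^{\rm T}X^l|<g|u^{\rm T}X^l|,\qquad\text{and so}\qquad|w^{\rm T}X^l|<(1-g^2)|u^{\rm T}X^l|.$$
Hence all but $o(1)$ of cloud $l$ is improved.

*Step 3: the clouds $l\in B$.* Here $\sigma_l(u)=o(|u_l|)$, because $l$ is missed. Also $\sigma_l(y)=O(t^{2n+1}\Delta)=o(|y_l|)$. Therefore $u^{\rm T}X^l/u_l$ and $y^{\rm T}X^l/y_l$ both tend to one in probability.

The numbers $u_l$ and $y_l$ have opposite signs. By (10), $|(u+y)^{\rm T}X^l|<|u^{\rm T}X^l|$ with probability tending to one. Again all but $o(1)$ of the cloud is improved.

*Step 4: the cloud $j$.* If $j$ is light, its whole mass is $1/N$. Suppose that $j$ is heavy, and write $\sigma=\sigma_j(u)$. Then
$$u^{\rm T}X^j=u_j+\sigma\xi,\qquad(u+y)^{\rm T}X^j=-u_j-\varepsilon\sigma+\sigma\xi+\zeta.$$
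Here $\xi$ is standard Cauchy, and $\zeta/\sigma\to0$ in probability because $\sigma_j(y)=O(t^{2n}\Delta)=o(\sigma)$.

The difference of the two displayed quantities is $2u_j+\varepsilon\sigma-\zeta$, and their sum is $2\sigma\xi-\varepsilon\sigma+\zeta$. If $\xi\ge\varepsilon$ and $|\zeta|<\varepsilon\sigma$, both are positive, so the point is improved. Since $\mathbb P[\xi<\varepsilon]\le\frac12+\varepsilon$, the unimproved part of cloud $j$ has mass at most $(1+2\varepsilon)/N+o(1)$.

Combining the four steps gives $d_G(H_u,P_t)\le(1+2\varepsilon)/N+o(1)$. As $\varepsilon$ was arbitrary, the proposition follows. $\square$

**Proof of Theorem 3.2.** Proposition 4.7 gives both bounds with absolutely continuous distributions.

The sets $\{z:w(z)^2-u(z)^2\ge0\}$ are defined by polynomials of degree at most two, so they form a Vapnik–Chervonenkis class. Empirical distributions of independent samples from $P_t$ therefore converge to $P_t$ uniformly on these sets, almost surely. The maximal global depths converge as well, which gives the assertion for finite samples. $\square$

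**4.6. Proofs for Section 2.**

**Proof of Proposition 2.1.** By Lemma 4.1, it suffices to treat a finite sample. Map each observation $z_i$ to $(z_i,z_iz_i^{\rm T})$, in a space of dimension $d(d+3)/2$. By Rado's theorem, the images have a weighted mean such that every closed halfspace containing it also contains a proportion at least
$$\frac1{1+d(d+3)/2}=\frac2{(d+1)(d+2)}$$
of the images.

Let $\omega_i\ge0$ be the weights of this mean, and let $u$ minimize $\sum_i\omega_iu(z_i)^2$ subject to $q(u)=1$. If $q(w)=1$, then $w(z)^2-u(z)^2$ is an affine function of the image of $z$, and it is nonnegative at the weighted mean. It is therefore nonnegative for at least the stated proportion of the observations. $\square$

**Proof of Proposition 2.2.** Call a tangent vector $\xi$ at $\vartheta$ *descending* if
$$\mathbb P[\xi^{\rm T}\nabla F_Z(\vartheta)<0]>\frac d{d+1}.$$
By Fatou's lemma, this is an open condition on $(\vartheta,\xi)$. Any $d+1$ descending vectors at $\vartheta$ have negative inner products with a common gradient. By Carathéodory's theorem, no convex combination of descending vectors at $\vartheta$ is zero.

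Suppose that the proposition fails. Then there is a descending vector at every $\vartheta$. For large $|s|$, the translation towards $s=0$ is descending. For large $M$, a partition of unity therefore gives a continuous, nowhere vanishing vector field on $[-M,M]\times\mathbb S^{d-1}$ that points inward along the boundary. By the Poincaré–Hopf theorem, this manifold has Euler characteristic zero. For odd $d$, however, its Euler characteristic is $2$. $\square$
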